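# Differential Privacy of Gossip with Momentum: Centralized Guarantees on Every Graph and the Optimal Lag

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip with independent Gaussian noise is known to match the privacy of a trusted aggregator under a condition on a Toeplitz symbol, provided that no gradient depends on an unobserved state. The condition fails on large bounded-degree graphs with standard weights, and the proviso excludes ordinary training. We remove both by two local changes: each node applies momentum *before* adding its noise, and perturbs the point at which it evaluates its gradient. Suppose the memory of the momentum is at least the maximal hitting time of the gossip matrix. Then, on every connected graph and at every horizon, the trajectory of any node can be simulated exactly from centralized DP-SGD, with noise variance within any prescribed factor $1+\alpha$ of the aggregator's. This holds for arbitrary losses and active adversaries, and subsampling accountants carry over. For symmetric gossip matrices we prove matching lower bounds. The least lag at which any preprocessing of the gradients reaches the centralized rate is the hitting time, up to a factor of 20. At shorter lags, momentum remains optimal up to a universal constant.

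## 1 Introduction

In federated learning with a trusted server, the noise of all $n$ participants protects each of them. Over $T$ rounds, the squared sensitivity relative to one participant's noise is $T/n$, against $T$ in local differential privacy (DP). Gossip protocols have no server, and it is natural to ask how much of the factor $n$ they retain.

Existing answers come with restrictions. The pairwise guarantees of Cyffers et al. (2022) use many gossip steps per gradient and are weakest between neighbors. Random-walk methods rely on contractive updates (Cyffers and Bellet, 2022; Cyffers et al., 2024). Centralized accuracy is available from noise that cancels, either between neighbors who share secrets (Allouah et al., 2024) or over time (Sabater et al., 2026). For one gossip step per gradient with independent noise, Bellet et al. (2026) and Koskela and Kulkarni (2025) analyze the view as a matrix mechanism. The latter ask when this protocol is as private as a trusted aggregator, and give a sufficient condition on the gossip matrix.

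**This paper.** We show that the topology can always be paid for in delay instead of noise, and we determine the delay. Nodes still exchange one message per gradient, add independent noise, share no secrets and cancel nothing.

**Our Contributions.**

- **Exact simulation, Theorem 1.** The adversary's view of gossip with momentum is a post-processing of a centralized Gaussian mechanism with an explicit noise level. Gradients may be nonsmooth, nonconvex and dependent on hidden states. The adversary may tamper with the execution.
- **Centralized guarantees on every graph, Theorem 2.** For a single-node view, a lag of $t_{\rm hit}$ gives squared sensitivity at most $(1+\alpha)T/n$ for all $T$, even for the data of the observed node. On a directed ring, the bound is $(1+\alpha)T/(n-1)$ against a malicious participant who reads all its incoming messages.
- **Optimality, Theorems 4 and 5.** Among all ways of preprocessing the gradients, momentum gives the best worst-case trade-off between privacy and lag, up to universal constants. The centralized rate requires lag at least $t_{\rm hit}/20$.
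- **Utility, Theorem 6.** For nonsmooth convex and smooth nonconvex losses, we obtain the standard bounds of centralized DP-SGD plus a term that vanishes as $T$ grows.

**Relation to Koskela and Kulkarni (2025).** For symmetric $W$, an observer at $i$ and a target $j\ne i$, they bound the squared sensitivity by $T\max_\vartheta\mu_{ij}(\vartheta)+B_{ij}$, where

$$\mu_{ij}(\vartheta)=\frac{|[(I-zW)^{-1}]_{ij}|^2}{\sum_k|[(I-zW)^{-1}]_{ik}|^2},\qquad z=e^{\mathrm i\vartheta},\tag{1.1}$$

and $B_{ij}$ does not depend on $T$. They show that the symbol extends continuously to $\mu_{ij}(0)=1/n$. This gives $T/n+O(1)$ under the *symbol condition* $\mu_{ij}\le1/n$. They also point out that the adaptive matrix-mechanism guarantee does not cover decentralized gradient descent, whose gradients are computed at unreleased states. Their identity $\mu_{ij}(0)=1/n$ is what suggested our construction.

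**Other related work.** Filtering before adding noise, and measuring sensitivity by an $\ell_2$ gain, go back to Le Ny and Pappas (2014). Sabater et al. (2026) inject a private value gradually, together with cancelling noise, for one-shot averaging. Absorbing a displacement into later noise is the idea behind amplification by iteration (Feldman et al., 2018). Perturbed query points are used for smoothing by Duchi et al. (2012). Here they serve to make the query points safe to publish.

## 2 Background

### 2.1 Differential Privacy

A mechanism is $\mu$-GDP if distinguishing neighboring datasets from its output is at least as hard as distinguishing $\mathcal N(0,1)$ from $\mathcal N(\mu,1)$. Post-processing preserves this property. An adaptive composition of $T$ Gaussian mechanisms with sensitivity $\Delta$ and noise scale $\sigma$ is $(\sqrt T\Delta/\sigma)$-GDP (Dong et al., 2022).

Node $k$ holds data $D_k$ and sampling randomness $\xi_k$. The *Gaussian oracle* $\mathcal G_j(\bar\sigma)$ holds $(D_j,\xi_j)$. In round $t$ it receives an adaptively chosen query, computes the gradient $g_t^j\in\mathbb R^d$ of node $j$, and returns

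$$y_t=g_t^j+\bar\sigma\zeta_t,\qquad \zeta_t\sim\mathcal N(0,I_d).$$

This is the mechanism analyzed by composition accountants for DP-SGD, with or without subsampling (Abadi et al., 2016). Suppose every node adds noise of scale $\sigma$ and a trusted aggregator releases the sum. To an adversary who knows the other nodes' gradients, the aggregator is $\mathcal G_j(\sigma\sqrt n)$.

### 2.2 Gossip Matrices and Views

Throughout, $n\ge2$, and $W\in\mathbb R^{n\times n}$ is nonnegative, doubly stochastic and irreducible. It need not be symmetric. We write $L=I-W$. Let $H_i$ be the first time $t\ge0$ at which the Markov chain is at $i$. Let $t_{\rm hit}$ be the largest value of $\mathbb E_kH_i$ over $i$, $k$ and the two chains $W$ and $W^\top$. With standard weights, $t_{\rm hit}$ has order $n$ on bounded-degree expanders, $n\log n$ on the two-dimensional torus and $n^2$ on the ring.

A *view* is a pair of node sets $\mathcal K\subseteq\mathcal O$ with $\mathcal O\neq\emptyset$. The adversary reads the messages of the nodes in $\mathcal O$ and knows the noise of the nodes in $\mathcal K$. The target is a node $j\notin\mathcal K$. Three cases are of particular interest.

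- The *single-node view* has $\mathcal O=\{i\}$ and $\mathcal K=\emptyset$.
- A participant who learns only the weighted sum of its incoming messages has $\mathcal O=\mathcal K=\{i\}$.
- The *message view* of a coalition $\mathcal K\ne\emptyset$ has $\mathcal O=\mathcal K\cup\{l:w_{kl}>0\text{ for some }k\in\mathcal K\}$.

## 3 Finite-Time Privacy of Gossip with Momentum

**Motivation.** Momentum with memory $\tau$, applied to the gradient but not to the noise, divides the symbol (1.1) by $1+\tau(1+\tau)|1-z|^2$. Since $\mu_{ij}(\vartheta)=1/n+O(\vartheta^2)$, the quotient is at most $1/n$ once $\tau$ is large. This observation says nothing about finite horizons or hidden states, so our proofs work in the time domain.

**The algorithm.** Fix $\eta,\sigma,\tau,\alpha>0$ and put $\beta=\tau/(1+\tau)$. All variables are $n\times d$ matrices, and row $k$ belongs to node $k$. Starting from $\theta_0=v_{-1}=\nu_{-1}=0$, for $t=0,\dots,T-1$ let

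$$\begin{aligned}
\nu_t&=\beta(\nu_{t-1}+\omega_t/\sqrt\alpha), & p_t&=\theta_t-\eta\nu_t,\\
v_t&=\beta v_{t-1}+(1-\beta)g_t, & q_t&=\theta_t-\eta(v_t+u_t),\\
\theta_{t+1}&=Wq_t+a_t.
\end{aligned}\tag{3.1}$$

The entries of all $u_t$ and $\omega_t$ are independent $\mathcal N(0,\sigma^2)$. Node $k$ computes its gradient $g_t^k$ at the *query point* $p_t^k$ and sends the message $q_t^k$. In an honest execution $a_t=0$.

**The adversary.** We give the adversary more than its view. The *transcript* begins with the adversary's coins, the pairs $(D_k,\xi_k)$ for $k\neq j$, and the entire noise sequences of the nodes in $\mathcal K$. In round $t$ we append all query points $p_t$, and then the messages $q_t^k$ for $k\in\mathcal O$. The coins, the $\xi_k$ and the noise are mutually independent.

The gradient $g_t^k$ may be any measurable function of $(D_k,\xi_k)$ and the transcript up to $p_t$. This includes clipped minibatch gradients of any loss. The tampering term $a_t$ may be any measurable function of the transcript through round $t$. This includes corrupt nodes that send arbitrary, different messages to their neighbors.

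By the *case $\alpha=0$* we mean (3.1) with $\omega$, $\nu$ and $p$ deleted. Gradients then depend only on local data and the released view, as in Koskela and Kulkarni (2025).

Call $\psi\in\mathbb R^n$ *admissible* if $\psi$ vanishes on $\mathcal O$ and $h:=e_j-L\psi$ vanishes on $\mathcal K$. Minimizing over admissible $\psi$, define

$$\kappa_\tau=\min_\psi\ \max\Bigl\{\|h\|^2,\ \frac{\|\psi\|^2}{\tau^2}\Bigr\},\qquad \kappa_\infty=\min_\psi\|h\|^2.\tag{3.2}$$

These are convex problems in at most $n$ variables, whatever $T$ and $d$ are. Since $\psi=0$ is admissible and $\mathbf 1^\top h=1$,

$$\frac1{n-|\mathcal K|}\le\kappa_\infty\le\kappa_\tau\le1.\tag{3.3}$$

For the single-node view we write $\kappa_\tau(j\to i)$.

**Theorem 1 (Exact simulation).** *Fix a view, a target $j$, an adversary, a horizon $T$, and $\tau>0$, $\alpha\ge0$. Let*

$$\bar\sigma^2=\frac{\sigma^2}{(1+\alpha)\kappa_\tau}.$$

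*There is a simulator that accesses $(D_j,\xi_j)$ only through one query per round to $\mathcal G_j(\bar\sigma)$ and whose output, for every $D_j$, has exactly the law of the transcript.*

*Hence every DP guarantee that $\mathcal G_j(\bar\sigma)$ satisfies under adaptive queries holds for the transcript. In particular, if each $g_t^j$ has sensitivity at most one, the transcript is $\sqrt{(1+\alpha)\kappa_\tau T}/\sigma$-GDP.*

**Proof on a high level.** We delete the target's gradient and spread its effect over the noise of the network with weights $h$. This displaces the messages by a multiple of $\psi$, which the adversary cannot see. Keeping that displacement up to date costs noise in proportion to the change in the target's contribution, and momentum keeps this change small. The perturbation $\nu_t$ absorbs the displacement at the query points, so no gradient anywhere in the network changes. The proof is in Appendix A.

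**Why the query points are perturbed.** Momentum alone is not enough when gradients read hidden states. Take $d=1$, the single-node view at $i$, a neighbor $j\ne i$ and a secret bit $c$. Let $g^i_t=0$, and for $k\neq i$ let

$$g_t^k=\bigl(\theta_t^k+\tau(\theta_t^k-\theta_{t-1}^k)\bigr)/\eta+c\,1_{k=j},\qquad\theta_{-1}=0.$$

Then $q_t^k=-\eta\bigl(u_t^k+c(1-\beta^{t+1})1_{k=j}\bigr)$ for $k\ne i$. The observable quantities $(w_{ii}q_t^i-q_{t+1}^i)/\eta$ are independent Gaussians with mean $c\,w_{ij}(1-\beta^{t+1})$ and variance at most $2\sigma^2$. The squared sensitivity is therefore at least $w_{ij}^2T/2-O(1)$, for any fixed $\tau$ and $n$.

## 4 Centralized Guarantees on Every Graph

We now evaluate $\kappa_\tau$. The proofs are in Appendix B.

**Theorem 2.**

*(a) If $\tau\ge t_{\rm hit}$, then $\kappa_\tau(j\to i)=1/n$ for all $i$ and $j$, including $j=i$.*

*(b) If $\tau\ge3t_{\rm hit}$, then $\kappa_\tau=\kappa_\infty$ for all views and targets.*

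*(c) If $\mathcal O=\mathcal K=\{i\}$, then $\kappa_\infty=1/(n-1)$.*

*(d) For a message view, $\kappa_\infty=\|\Pi e_j\|^2$. Here $\Pi$ is the orthogonal projector onto the vectors $\varphi$ such that $\varphi$ vanishes on $\mathcal K$ and $L^\top\varphi$ vanishes outside $\mathcal O$. These values sum to $|\mathcal O\setminus\mathcal K|$ over $j\notin\mathcal K$.*

By (a) and Theorem 1, the single-node view is a post-processing of $\mathcal G_j\bigl(\sigma\sqrt{n/(1+\alpha)}\bigr)$. In the case $\alpha=0$ this is the trusted aggregator itself. The squared sensitivity is then at most $T/n$, with no symbol condition and no additive constant. By (b), one choice of $\tau$ serves against all coalitions at once.

**Rings.** For message views, part (d) controls only the average over targets. On rings every target is protected, including the adversary's neighbors.

**Proposition 3.** *Let $n\ge3$ and consider the message view of one node.*

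*(a) On the directed ring with $w_{kk}=w_{k,k-1}=1/2$, we have $\kappa_\tau=1/(n-1)$ for every target and every $\tau\ge2(n-1)$.*

*(b) On the undirected ring with $w_{kk}=w_{k,k\pm1}=1/3$, we have $\kappa_\tau<4/n$ for every target and every $\tau\ge3t_{\rm hit}$.*

The value $1/(n-1)$ is what a trusted aggregator offers against a participant who knows its own noise. Up to the factor $1+\alpha$, any network with a Hamiltonian cycle can thus offer it against a malicious participant, for any loss and without secure aggregation.

## 5 Lower Bounds on the Lag

Could some other treatment of the gradients give the same privacy with less delay? An *injection rule* is any procedure by which a node turns its stream $g_0,g_1,\dots$ into the stream $v_0,v_1,\dots$ used in (3.1). It may be nonlinear, randomized and time-varying, and it may look ahead. The noise $u_t$ is unchanged. The rule has *lag* $\tau$ if, almost surely,

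$$\Bigl\|\sum_{s\le t}(g_s-v_s)\Bigr\|\le\tau\sup_s\|g_s\|\qquad\text{for all }t.$$

Plain gossip has lag $0$. Delays, moving averages and gradient accumulation have lag at most their window length. Momentum has lag $\tau$, because the sum above equals $\tau v_t$.

The lower bounds use only a passive adversary, who sees no query points. Let $\Delta_T$ be the least number such that its view is $(\Delta_T/\sigma)$-GDP for all pairs of bounded non-adaptive streams that differ only at $j$, by at most one in each round. The *rate* of the rule is $\rho=\liminf_T\Delta_T^2/T$. By Theorem 1, momentum has $\rho\le\kappa_\tau$.

In this section $W$ is symmetric and primitive, and $d\ge2$. The proofs are in Appendix C.

**Theorem 4 (Optimality at every lag).** *Every rule of lag $\tau\ge1$ satisfies:*

*(a) $\rho\ge\kappa_\infty$ for every view and target;*

*(b) $\rho\ge\kappa_\tau/20$ for every view and every target $j\in\mathcal O\setminus\mathcal K$;*

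*(c) $\max_{i,j}\rho(j\to i)\ge\frac1{80}\max_{i,j}\kappa_\tau(j\to i)$.*

By (a), no rule of finite lag improves on the rates of Theorem 2.

**Theorem 5 (The hitting time is necessary).**

*(a) Let $n\ge11$. If a rule of lag $\tau$ has $\rho(j\to i)\le1/n$ for all $i,j$, then $\tau\ge t_{\rm hit}/20$.*

*(b) Let $w$ be the smallest positive off-diagonal entry of $W$. For every $\tau\ge1$ there are adjacent nodes $i\ne j$ such that every rule of lag $\tau$ has*

$$\rho(j\to i)\ge\frac{w^{5/2}}{256\,n}\sqrt{\frac{t_{\rm hit}}\tau}.$$

Part (a) and Theorem 2 place the least lag for the centralized rate in $[t_{\rm hit}/20,\ t_{\rm hit}]$. Part (b) applies when only targets $j\ne i$ need protection. If $w$ is bounded below, even a constant multiple of $1/n$ requires lag $\Omega(t_{\rm hit})$.

The proof of (b) also shows that every $i$ has a neighbor $j$ with $\max_\vartheta\mu_{ij}\ge w^2/24$. With Metropolis–Hastings weights, the symbol condition for all pairs therefore forces a maximum degree of at least $\sqrt{n/24}-1$.

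## 6 Utility Bounds for Convex and Nonconvex Losses

**Setup.** We minimize $f=\frac1n\sum_kf_k$ in an honest execution with $\alpha>0$. Given the past, $g_t^k$ is an unbiased stochastic (sub)gradient of $f_k$ at $p_t^k$, computed from a fresh sample, with $\|g_t^k\|\le G$. Assume that $\gamma:=1-\|W-\frac1n\mathbf 1\mathbf 1^\top\|_2>0$, and put

$$S^2=G^2+\frac{d\sigma^2}n,\qquad R=G\Bigl(\tau+\frac1\gamma\Bigr)+\sigma\sqrt{d\Bigl(\frac1\gamma+\frac\tau\alpha\Bigr)}.$$

Node $k$ outputs $\bar p^k=\frac1T\sum_{t<T}p_t^k$. All $n$ outputs are functions of the transcript, so they can be published at no further privacy cost.

**Theorem 6.** *(a) If every $f_k$ is convex and $G$-Lipschitz, then for every $\theta^\star$,*

$$\frac1n\sum_k\mathbb Ef(\bar p^k)-f(\theta^\star)\le\frac{\|\theta^\star\|^2}{2\eta T}+\frac{\eta S^2}2+3G\eta R.$$

*(b) If every $f_k$ is $\Lambda$-smooth and $f$ is bounded below, then*

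$$\Bigl(\frac1{nT}\sum_{k,t}\mathbb E\|\nabla f(p_t^k)\|^2\Bigr)^{1/2}\le\Bigl(\frac{f(0)-\inf f}{\eta T}+\frac{\Lambda\eta S^2}2\Bigr)^{1/2}+2\Lambda\eta R.$$

**Interpretation and comparison to centralized DP.** Without the last terms, these are the standard bounds for SGD with a trusted aggregator. At a fixed privacy level one takes $\sigma^2\propto T$ and $\eta\propto1/T$, and then $\eta R=O(T^{-1/2})$.

**Corollary 7.** *Let each $f_k$ be the average of $m$ convex $G$-Lipschitz losses, use full batches, and let $\|\theta^\star\|\le M$. Take $\tau=t_{\rm hit}$,*

$$\sigma^2=\frac{4(1+\alpha)G^2T}{nm^2\mu^2},\qquad\eta=\frac M{S\sqrt T}.$$

*Then every single-node view is $\mu$-GDP with respect to replacing any one record in the network, and*

$$\frac1n\sum_k\mathbb Ef(\bar p^k)-f(\theta^\star)\le\frac{2GM\sqrt{(1+\alpha)d}}{nm\mu}+\frac{4GM}{\sqrt T}\Bigl(\tau+\frac1\gamma+\sqrt{\frac n\gamma+\frac{n\tau}\alpha}\Bigr).$$

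The first term is the centralized rate for $nm$ records (Bassily et al., 2014). It does not depend on the graph.

## 7 Conclusions

With momentum placed before the noise and with perturbed query points, gossip inherits the privacy accounting of centralized DP-SGD for arbitrary losses. For single-node views the centralized noise level suffices on every graph, up to a factor $1+\alpha$. The price is a lag of the order of the hitting time, which is necessary for symmetric gossip matrices.

The results have limitations. The topology is static, and the number of rounds needed to reach the centralized risk grows polynomially with $t_{\rm hit}$ and $1/\gamma$. For message views on general graphs, $\kappa_\infty$ can be much larger than $1/n$. The lower bounds do not cover protocols that add unbounded cancelling noise. We have not evaluated the method experimentally. Time-varying topologies, and the optimal trade-off for a prescribed unobserved target, remain open.

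## Appendix A: Proof of Theorem 1

We treat $\alpha>0$. For $\alpha=0$, delete every occurrence of $\omega$, $\nu$ and $p$. All sequences vanish at negative times.

Write $\kappa=\kappa_\tau$, let $\psi$ attain it, and put $b=W\psi$. Since $\|W\|_2\le1$,

$$h=e_j-\psi+b,\qquad\|h\|^2\le\kappa,\qquad\|b\|^2\le\tau^2\kappa.\tag{A.1}$$

The vectors $h$, $\psi$ and $e_j$ vanish on $\mathcal K$, so $b$ does too.

### A.1 A Causal Noise Shift

For $c\in\mathbb R^T$ let $m_t=\beta m_{t-1}+(1-\beta)c_t$ and $\dot m_t=m_t-m_{t-1}$. Define the linear map $K:\mathbb R^T\to\mathbb R^{nT}\times\mathbb R^{nT}$ by

$$Kc=\Bigl(\bigl(h\,m_t-b\,\dot m_t\bigr)_{t<T},\ \bigl(\tfrac{\sqrt\alpha}\tau\,b\,c_{t-1}\bigr)_{t<T}\Bigr).$$

On $d$-dimensional sequences, $K$ acts on each coordinate.

**Lemma A.1.** $\|K\|_2^2\le(1+\alpha)\kappa$.

*Proof.* We have $c_t=m_t+\tau\dot m_t$, and

$$\Sigma:=\sum_tm_t\dot m_t=\tfrac12\Bigl(m_{T-1}^2+\sum_t\dot m_t^2\Bigr)\ge0.$$

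By (A.1), $|h^\top b|\le\tau\kappa$. Therefore

$$\begin{aligned}
\sum_t\|hm_t-b\dot m_t\|^2&=\|h\|^2\sum_tm_t^2-2h^\top b\,\Sigma+\|b\|^2\sum_t\dot m_t^2\\
&\le\kappa\Bigl(\sum_tm_t^2+2\tau\Sigma+\tau^2\sum_t\dot m_t^2\Bigr)=\kappa\|c\|^2.
\end{aligned}$$

The second component of $Kc$ has squared norm at most $\alpha\kappa\|c\|^2$. ∎

### A.2 Removing the Target

A *silent run* is an execution of (3.1) in which $g^j$ is replaced by zero. It does not use $(D_j,\xi_j)$.

**Lemma A.2.** *Fix all data, coins and sampling randomness. Consider the real run with noise $(u,\omega)$, and let $g^j$ be the target's gradient sequence in that run. The silent run with noise $(\hat u,\hat\omega)=(u,\omega)+Kg^j$ has the same transcript.*

*Proof.* With $v_t^j$ regarded as a row vector, set

$$\hat v_t=v_t-e_jv_t^j,\quad\hat\nu_t=\nu_t+bv_{t-1}^j,\quad\hat\theta_t=\theta_t+\eta bv_{t-1}^j,\quad\hat q_t=q_t+\eta\psi v_t^j.$$

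Then $\hat v$ is the momentum of the gradients with row $j$ set to zero. Using $1-\beta=\beta/\tau$ and (A.1), we find

$$\begin{aligned}
\beta(\hat\nu_{t-1}+\hat\omega_t/\sqrt\alpha)&=\nu_t+b\bigl(\beta v^j_{t-2}+(1-\beta)g^j_{t-1}\bigr)=\hat\nu_t,\\
\hat\theta_t-\eta\hat\nu_t&=p_t,\\
\hat\theta_t-\eta(\hat v_t+\hat u_t)&=q_t+\eta(e_j-h+b)v_t^j=\hat q_t,\\
W\hat q_t+a_t&=\theta_{t+1}+\eta bv_t^j=\hat\theta_{t+1}.
\end{aligned}$$

Thus the hatted variables satisfy the silent recursion, with the same $a_t$ and the same $g_t^k$ for $k\ne j$.

The query points are unchanged. The messages on $\mathcal O$ are unchanged because $\psi$ vanishes there. The noise on $\mathcal K$ is unchanged because $h$ and $b$ vanish there. Finally, $a_t$ and $g_t^k$ for $k\ne j$ are functions of the preceding transcript. By induction on $t$, they are the values that the silent run computes. ∎

### A.3 The Simulator

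By Lemma A.1, $\sigma^2I-\bar\sigma^2KK^\top\succeq0$. The simulator draws a centered Gaussian array $Z$ with this covariance, independently in each of the $d$ coordinates. It then performs the silent run with noise

$$(\hat u,\hat\omega)=Ky+Z,$$

where $y_t$ is the oracle's answer to the transcript up to $p_t$.

This can be done online. The block $\hat\omega_t$ depends only on $Z$ and $y_{t-1}$, so $p_t$ is available before the $t$-th query. The block $\hat u_t$ depends only on $Z$ and $y_0,\dots,y_t$. The rows of $K$ that belong to $\mathcal K$ vanish, so the noise of $\mathcal K$ can be handed over at the start.

To identify the law of the output, define

$$(u,\omega):=\bar\sigma K\zeta+Z,$$

where $\zeta$ is the oracle's noise. The entries of $(u,\omega)$ are independent $\mathcal N(0,\sigma^2)$, and they are independent of the coins and the $\xi_k$. The real run with this noise therefore has the correct law. We show that it produces the simulator's transcript.

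Suppose the oracle's gradients agree with those of this real run before round $t$. Since $y=g^j+\bar\sigma\zeta$, the simulator's noise is $(u,\omega)+Kg^j$, with $g^j$ the oracle's gradients. It therefore agrees with the noise in Lemma A.2 in the blocks $\hat u_s$ for $s<t$ and $\hat\omega_s$ for $s\le t$. These blocks and the initial information determine the silent transcript up to $p_t$. By Lemma A.2 the two transcripts agree up to $p_t$, and so the gradients of round $t$ agree.

By induction all gradients agree, and Lemma A.2 gives equality of the full transcripts. The DP statements follow by post-processing and composition. ∎

**Remark (correlated noise).** Suppose every node multiplies its sequences $u^k$ and $\omega^k$ by the same lower-triangular Toeplitz matrix $N$. The $2n$ blocks of $K$ are lower-triangular Toeplitz, so they commute with $N$. Replacing $Z$ by $NZ$ proves the simulation statement for the oracle with noise $\bar\sigma N\zeta$. Accountants for Toeplitz matrix mechanisms thus carry over as well.

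## Appendix B: Proofs for Section 4

Write $U=[n]\setminus\mathcal O$, and let $W_U$ and $L_U$ be the principal submatrices on $U$. By irreducibility, $W_U$ has spectral radius less than one, $\ker L=\operatorname{span}\{\mathbf 1\}$ and $\operatorname{ran}L=\mathbf 1^\perp$. The first-step equations for $H_j$, together with $\mathbf 1^\top L=0$, give

$$L\,(\mathbb E_kH_j)_k=\mathbf 1-ne_j.\tag{B.1}$$

*Proof of Theorem 2.* (a) Take $\psi_k=(\mathbb E_iH_j-\mathbb E_kH_j)/n$. Then $\psi_i=0$, and $h=\mathbf 1/n$ by (B.1). Also $\|\psi\|^2\le t_{\rm hit}^2/n$. Hence $\kappa_\tau\le1/n$, and (3.3) gives equality.

(b) We may assume $U\ne\emptyset$. Let $\psi$ attain $\kappa_\infty$. Then $\psi_U=\Gamma(e_j-h)_U$ with $\Gamma=L_U^{-1}=\sum_{t\ge0}W_U^t$.

The entry $\Gamma_{kl}$ is the expected number of visits to $l$ before hitting $\mathcal O$, starting from $k$. The row and column sums of $\Gamma$ are expected hitting times of $\mathcal O$ for $W$ and $W^\top$. They are at most $t_{\rm hit}$, so $\|\Gamma\|_2\le t_{\rm hit}$.

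Suppose $j\in U$ and fix $o\in\mathcal O$. For an irreducible chain with stationary law $\pi$, started at $j$, the expected number of visits to $j$ before $H_o$ is $\pi_j(\mathbb E_jH_o+\mathbb E_oH_j)$ (Aldous and Fill, 2002, Ch. 2). Hence $\Gamma_{kj}\le\Gamma_{jj}\le2t_{\rm hit}/n$, and $\|\Gamma e_j\|^2\le2t_{\rm hit}^2/n$. If $j\notin U$, then $(e_j)_U=0$. In both cases, using $\kappa_\infty\ge1/n$,

$$\|\psi\|\le t_{\rm hit}\bigl(\sqrt{2/n}+\sqrt{\kappa_\infty}\bigr)\le3t_{\rm hit}\sqrt{\kappa_\infty}.$$

(c) Let $h=(\mathbf 1-e_i)/(n-1)$. Since $e_j-h\perp\mathbf 1$, the equation $L\psi=e_j-h$ has a solution. Adding a constant makes $\psi_i=0$. Now apply (3.3).

(d) In a message view, $L\psi$ vanishes on $\mathcal K$ whenever $\psi$ is supported on $U$. So $\kappa_\infty$ is the squared distance from $e_j$ to the subspace $L\mathbb R^U$ of $\mathbb R^{[n]\setminus\mathcal K}$. This subspace has dimension $|U|$, and its orthogonal complement in $\mathbb R^{[n]\setminus\mathcal K}$ is the range of $\Pi$. The sum over targets is $\operatorname{tr}\Pi=n-|\mathcal K|-|U|$. ∎

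*Proof of Proposition 3.* Put the adversary at node $0$, and label the others $1,\dots,m$, where $m=n-1$.

(a) Here $\mathcal O=\{0,m\}$ and $(L\psi)_k=(\psi_k-\psi_{k-1})/2$. Take $\psi_k=2(1_{k\ge j}-k/m)$ for $0\le k\le m$. Then $\psi_0=\psi_m=0$, $h=(\mathbf 1-e_0)/m$ and $\|\psi\|^2\le4m$. So $\kappa_\tau=1/m$ for $\tau\ge2m$.

(b) The range of $\Pi$ consists of the affine functions on $\{1,\dots,m\}$. By Theorem 2(b) and (d),

$$\kappa_\tau=\frac1m+\frac{3(2j-n)^2}{m(m^2-1)}\le\frac{4m-2}{mn}<\frac4n.\qquad∎$$

## Appendix C: Proofs for Section 5

We use two coordinates of $\mathbb R^d$ and identify them with $\mathbb C$. After division by $-\eta$, the messages satisfy $q_t=Wq_{t-1}+v_t+u_t$. For $F\in\mathbb C^n$ write $\|F\|_*^2=\sum_{k\notin\mathcal K}|F_k|^2$.

### C.1 A Test at One Frequency

**Lemma C.1.** *Let $|z|=1$ and $r=|1-z|$. Suppose $F-zWF$ vanishes on $U$ and $F_j\ne0$. Then every rule of lag $\tau$ has*

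$$\rho\ge(1-\tau r)_+^2\,\frac{|F_j|^2}{\|F\|_*^2}.$$

*Proof.* Assume $\tau r<1$ and normalize $F_j=1$. Summation by parts gives

$$\sum_{t<T}z^tF^\top(v_t+u_t)=\sum_{t<T}z^t(F-zWF)^\top q_t+z^T(WF)^\top q_{T-1}.$$

Fix $o\in\mathcal O$ and let $y=WF-(\mathbf 1^\top F)e_o$. After subtracting $z^Ty^\top q_{T-1}$, the right side involves only observed messages. The adversary can therefore compute

$$\sum_{t<T}(z^tF+\epsilon_t)^\top(v_t+u_t),\qquad\epsilon_t=-z^TW^{T-1-t}y.$$

Since $\mathbf 1^\top y=0$ and $W$ is primitive, $\sum_t\|\epsilon_t\|=O(1)$ as $T\to\infty$. Remove the known noise of $\mathcal K$ and call the real part $Y$. Its noise part $Y_0$ is a centered Gaussian with variance $\sigma^2(T\|F\|_*^2+O(1))$.

If all streams are zero, the lag condition forces $v=0$, so $Y=Y_0$. Now change the target's stream to $g_t^j=\bar z^t$. The partial sums $B_t=\sum_{s\le t}(g^j_s-v^j_s)$ satisfy $|B_t|\le\tau$. Hence $|v_t^j|\le1+2\tau$, and

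$$\sum_{t<T}z^tv_t^j=T-(1-z)\sum_{t<T}z^tB_t-z^TB_{T-1}.$$

Thus $Y\ge Y_0+T(1-\tau r)-O(1)$ almost surely, with a deterministic error term.

The test $\{Y>0\}$ has size $1/2$. Under $\mu$-GDP its power is at most $\Phi(\mu)$, where $\Phi$ is the standard normal distribution function. Consequently

$$\Delta_T\ge\frac{T(1-\tau r)-O(1)}{\sqrt{T\|F\|_*^2+O(1)}}.\qquad∎$$

For given values on $\mathcal O$, the hypothesis on $F-zWF$ is equivalent to

$$F_U=z(I-zW_U)^{-1}W_{U\mathcal O}F_{\mathcal O}.\tag{C.1}$$

The eigenvalues $\ell$ of $L_U$ lie in $(0,2)$ and satisfy

$$|1-z(1-\ell)|^2=\ell^2+(1-\ell)r^2.\tag{C.2}$$

### C.2 Proof of Theorem 4

For $\tau\in(0,\infty]$ let $\tilde\kappa_\tau\ge\kappa_\tau$ be the minimum of $\|h\|^2+\|\psi\|^2/\tau^2$ over admissible $\psi$. Fix a minimizer. Lagrange multipliers for the linear constraints $h_{\mathcal K}=0$ give a vector $\varphi$ that equals $h$ outside $\mathcal K$ and satisfies $(L\varphi)_U=\psi_U/\tau^2$. Hence

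$$\varphi_j=\varphi^\top(h+L\psi)=\|h\|^2+\|\psi\|^2/\tau^2=\tilde\kappa_\tau.\tag{C.3}$$

(a) Take the vector $\varphi$ for $\tau=\infty$. Then $\varphi_j=\|\varphi\|_*^2=\kappa_\infty$. Apply Lemma C.1 with $z=1$ and $F=\varphi$.

(b) Choose $z$ with $r=1/(2\tau)\le1/2$. Let $F=\varphi$ on $\mathcal O$ and extend it by (C.1). We have $W_{U\mathcal O}\varphi_{\mathcal O}=L_Uh_U-\psi_U/\tau^2$.

Use the subscript $m$ for coordinates in an orthonormal eigenbasis of $L_U$. By (C.2) and Cauchy–Schwarz,

$$|F_m|^2=\frac{(\ell_mh_m-\psi_m/\tau^2)^2}{\ell_m^2+(1-\ell_m)r^2}\le\frac{\ell_m^2+4r^2}{\ell_m^2+(1-\ell_m)r^2}\Bigl(h_m^2+\frac{\psi_m^2}{\tau^2}\Bigr).$$

The last fraction is at most $5$, because $4\ell^2+r^2\ge4\ell r\ge5\ell r^2$. So $\|F\|_*^2\le5\tilde\kappa_\tau$. Since $j\in\mathcal O$, (C.3) gives $F_j=\tilde\kappa_\tau$. Lemma C.1 yields

$$\rho\ge\tilde\kappa_\tau/20.\tag{C.4}$$

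(c) Let $\bar\kappa=\max_k\tilde\kappa_\tau(k\to k)$. By (C.4), it suffices to prove $\kappa_\tau(j\to i)\le4\bar\kappa$ for $j\ne i$.

Put $\lambda=1/\tau$ and $U=[n]\setminus\{i\}$. Define $y$ by $y_i=0$ and $y_U=(L_U+\lambda I)^{-1}e_j$. This inverse and $(L+\lambda I)^{-1}$ are entrywise nonnegative, by their Neumann series. We have

$$(L+\lambda I)y=e_j-c\,e_i,\qquad c=(Wy)_i\ge0.$$

Summing coordinates gives $c\le1$. Moreover $0\le y\le(L+\lambda I)^{-1}e_j$ entrywise. Since $L\succeq0$,

$$\lambda^2\|y\|^2\le\lambda^2e_j^\top(L^2+\lambda^2I)^{-1}e_j=\min_{x\in\mathbb R^n}\bigl(\|e_j-Lx\|^2+\lambda^2\|x\|^2\bigr)\le\bar\kappa.$$

Let $(\psi',h')$ attain $\tilde\kappa_\tau(i\to i)$. Then $\psi=y+c\psi'$ vanishes at $i$, and $e_j-L\psi=\lambda y+ch'$. Both this vector and $\lambda\psi$ have norm at most $2\sqrt{\bar\kappa}$. ∎

### C.3 Proof of Theorem 5

Take the single-node view at $i$, set $F_i=1$ and extend by (C.1). Let $c_m$ be the squared coordinates of $\mathbf 1_U$ in the eigenbasis of $L_U$, so that $\sum_mc_m=n-1$. Since $W_{Ui}=L_U\mathbf 1_U$,

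$$\|F\|^2=1+\sum_mc_m\frac{\ell_m^2}{\ell_m^2+(1-\ell_m)r^2}.\tag{C.5}$$

**Part (a).** Every irreducible chain satisfies $\max_{k,i}\mathbb E_kH_i\le2\max_i\mathbb E_\pi H_i$ (Levin and Peres, 2017, Lemma 10.2). Choose $i$ with $\frac1n\sum_k\mathbb E_kH_i\ge t_{\rm hit}/2$.

Let $X$ equal $0$ with probability $1/n$ and $1/\ell_m$ with probability $c_m/n$. The row sums of the nonnegative matrix $L_U^{-1}$ are the $\mathbb E_kH_i$. Hence $0\le X\le t_{\rm hit}$ and $\mathbb EX\ge t_{\rm hit}/2$.

The $j$-th coordinate of (B.1) shows that $t_{\rm hit}\ge n-1\ge10$. Choose $r=1/t_{\rm hit}\le0.1$ and put $X'=r^2X(X-1)\in[-r^2/4,1]$. On this interval, $x/(1+x)\ge x/2-r^2/4$. By Jensen's inequality, $\mathbb EX'\ge1/4-r/2$. So (C.5) gives

$$\frac{\|F\|^2}n=\mathbb E\frac1{1+X'}\le1-\frac18+\frac r4+\frac{r^2}4\le0.95^2.$$

If $\rho(i\to i)\le1/n$, Lemma C.1 forces $1-\tau/t_{\rm hit}\le0.95$. ∎

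**Part (b).** Choose $r=1/(2\tau)\le1/2$.

*Step 1: some neighbor has a large coordinate.* Let $y=W_{Ui}$, so that $y^\top F_U=z\,y^\top(I-zW_U)^{-1}y$. We have $\operatorname{Re}\frac1{1-x}\ge\frac12$ for $|x|<1$. Therefore

$$|y^\top F_U|\ge\tfrac12\|y\|^2\ge\tfrac w2\sum_ky_k.$$

Some neighbor $j\ne i$ thus has $|F_j|\ge w/2$, and Lemma C.1 gives

$$\rho(j\to i)\ge\frac{w^2}{16\|F\|^2}.\tag{C.6}$$

*Step 2: a variational bound.* Let $Q_i$ be the minimum of $\|\chi\|^2+2\tau\chi^\top L\chi$ over $\chi$ with $\chi_i=1$. Writing $\chi=\mathbf 1-x$ with $x$ supported on $U$, and diagonalizing $L_U$, we get

$$Q_i=1+\sum_mc_m\frac{\ell_m}{\ell_m+r}.$$

For $r\le1/2$ we have $\ell^2+2r^2\ge\ell r(1+2r)$, which rearranges to

$$\frac{\ell^2}{\ell^2+(1-\ell)r^2}\le\frac{2\ell}{\ell+r}.$$

Hence $\|F\|^2\le2Q_i$. The choice $\chi=e_i$ shows that $Q_i\le3\tau$.

Since $F$ is a multiple of $(I-zW)^{-1}e_i$, the symbol (1.1) equals $|F_j|^2/\|F\|^2$. Taking $\tau=1$ proves the bound $\max_\vartheta\mu_{ij}\ge w^2/24$ stated in Section 5.

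*Step 3: choice of the observer.* Let $\mathbb E_{k_0}H_{k_1}=t_{\rm hit}$ and define the voltage $V_k=(\mathbb E_kH_{k_1}-\mathbb E_kH_{k_0})/n$. By (B.1), $LV=e_{k_0}-e_{k_1}$. Also $V_{k_0}-V_{k_1}\ge t_{\rm hit}/n$. For every level $x$,

$$\sum_{k,l:\ V_k>x\ge V_l}w_{kl}(V_k-V_l)=\sum_{k:\ V_k>x}(LV)_k\le1.\tag{C.7}$$

So $V$ changes by at most $1/w$ along an edge. By connectivity, consecutive values of $V$ in sorted order differ by at most $1/w$.

Fix $\lambda>0$. Start from a node of lowest voltage, and repeatedly select a lowest node whose voltage exceeds the previous one by at least $2\lambda$. This selects at least $t_{\rm hit}/(n(2\lambda+1/w))$ nodes. For these nodes $i$, the tent functions

$$\chi_k=\bigl(1-|V_k-V_i|/\lambda\bigr)_+$$

have disjoint supports. With $A=n^2/t_{\rm hit}$, one of them satisfies $\|\chi\|^2\le A(2\lambda+1/w)$. Fix that $i$.

For $V_k>V_l$, let $I_{kl}$ be the length of $[V_l,V_k]\cap[V_i-\lambda,V_i+\lambda]$. Then $(\chi_k-\chi_l)^2\le(V_k-V_l)I_{kl}/\lambda^2$. Integrating (C.7) over $|x-V_i|\le\lambda$ gives $\chi^\top L\chi\le2/\lambda$.

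With $\lambda=\sqrt{2\tau/A}$ we obtain $Q_i\le4\sqrt{2A\tau}+A/w$. Combining this with $Q_i\le3\tau$,

$$Q_i\le4\sqrt{2A\tau}+\sqrt{3A\tau/w}\le8n\sqrt{\frac\tau{w\,t_{\rm hit}}}.$$

Substituting $\|F\|^2\le2Q_i$ in (C.6) completes the proof. ∎

## Appendix D: Proofs for Section 6

*Proof of Theorem 6.* Let $\bar\theta_t,\bar v_t,\bar g_t,\bar u_t$ denote averages over nodes. We use the usual auxiliary iterate for momentum methods (see Yu et al., 2019),

$$x_t=\bar\theta_t-\eta\tau\bar v_{t-1}.$$

Since $g_t=v_t+\tau(v_t-v_{t-1})$ and $W$ preserves averages,

$$x_0=0,\qquad x_{t+1}=x_t-\eta(\bar g_t+\bar u_t),\qquad\mathbb E\|\bar g_t+\bar u_t\|^2\le S^2.\tag{D.1}$$

With $J=\frac1n\mathbf 1\mathbf 1^\top$, we have

$$\frac{p_t-\mathbf 1x_t}\eta=\Bigl[\tau\mathbf 1\bar v_{t-1}-\sum_{s<t}(W-J)^{t-s}v_s\Bigr]-\Bigl[\nu_t+\sum_{s<t}(W-J)^{t-s}u_s\Bigr].$$

The rows of $v_s$ have norm at most $G$, so the first bracket has Frobenius norm at most $\sqrt n\,G(\tau+1/\gamma)$.

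Each entry of $\nu_t$ has variance at most $\sigma^2\beta^2/(\alpha(1-\beta^2))\le\sigma^2\tau/\alpha$. By independence, the second bracket has mean squared Frobenius norm at most $nd\sigma^2(\tau/\alpha+1/\gamma)$. Minkowski's inequality gives

$$\frac1n\sum_k\mathbb E\|p_t^k-x_t\|^2\le\eta^2R^2.\tag{D.2}$$

(a) For a subgradient $g$ of $f_k$ at $p$, convexity and the Lipschitz bound give

$$\langle g,x-\theta^\star\rangle\ge f_k(x)-f_k(\theta^\star)-2G\|x-p\|.$$

By (D.1) and (D.2),

$$\mathbb E\|x_{t+1}-\theta^\star\|^2\le\mathbb E\|x_t-\theta^\star\|^2-2\eta\bigl(\mathbb Ef(x_t)-f(\theta^\star)-2G\eta R\bigr)+\eta^2S^2.$$

Sum over $t$ and divide by $2\eta T$. Replacing $x_t$ by $p_t^k$ costs a further $G\eta R$ on average. Jensen's inequality then gives the bound for $\bar p^k$.

(b) Let $X^2=\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|^2$. The conditional mean of $\bar g_t$ is within $\frac\Lambda n\sum_k\|p_t^k-x_t\|$ of $\nabla f(x_t)$. The descent lemma, (D.1), (D.2) and Cauchy–Schwarz give

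$$X^2\le C+\Lambda\eta RX,\qquad C=\frac{f(0)-\inf f}{\eta T}+\frac{\Lambda\eta S^2}2.$$

Hence $X\le\sqrt C+\Lambda\eta R$. By Minkowski's inequality and (D.2), replacing $x_t$ by $p_t^k$ adds at most $\Lambda\eta R$. ∎

*Proof of Corollary 7.* Replacing one record changes a gradient by at most $2G/m$. By Theorems 1 and 2(a), the GDP parameter is at most

$$\frac{2G}{m\sigma}\sqrt{\frac{(1+\alpha)T}n}=\mu.$$

Theorem 6(a) bounds the excess risk by $MS/\sqrt T+3GMR/(S\sqrt T)$. The claim follows from $\gamma\le1$ and

$$S\le G+\sigma\sqrt{d/n},\qquad\frac RS\le\tau+\frac1\gamma+\sqrt{\frac n\gamma+\frac{n\tau}\alpha}.\qquad∎$$
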